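# On the existence of fair role-blind strategies in the prisoner's dilemma game with scheduled roles

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-term partners often exchange two unequal roles according to a schedule. The periodic prisoner's dilemma game describes strict alternation, and fair strategies, which unilaterally equalize the two long-run payoffs, are known for it. Here we ask whether a player can be fair without knowing whose turn it is. The player knows the schedule but not its starting point, and observes only actions. We treat all balanced schedules, periodic or not, and exclude only the degenerate payoffs for which the role merely adds a constant to the payoff difference. We prove that a fair strategy exists if and only if every finite pattern of roles is asymptotically as frequent as the opposite pattern. A fair finite-state strategy exists if and only if some fixed shift reverses the roles in almost all rounds and the payoffs satisfy one explicit inequality. Memory of finitely many rounds suffices exactly when, in addition, the inequality is strict. The only possible fair memory-one strategy is Tit-for-Tat. In particular, the Thue–Morse schedule permits fairness, but never with finitely many states.

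**Keywords:** Repeated games; Stochastic games; Payoff control; Tit-for-Tat; Turn-taking

## 1. Introduction

In a repeated game, one player can sometimes fix a linear relation between long-run payoffs, whatever the opponent does. The zero-determinant (ZD) strategies [1] are the best-known examples, and the relations enforceable with arbitrary memory have recently been characterized [2]. A strategy is called fair when it enforces equality of the two payoffs. Tit-for-Tat (TFT), which copies the opponent's last action, has this property in the repeated prisoner's dilemma game [1].

Fairness is harder to achieve when the players occupy unequal roles. In the periodic prisoner's dilemma game [3, 4], the roles are exchanged after every round. Nakamura and Ueda [4] determined when this game has a fair memory-one ZD strategy, and showed that TFT is fair only on a hyperplane of payoff parameters. Ueda [5] later determined when a pure strategy with arbitrary memory can keep the cumulative payoff difference bounded.

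These general constructions read the environmental state, that is, the assignment of roles. Even the partial ZD strategies of Ref. [4], which ignore the present state, read the previous state, and this determines the present one. TFT, in contrast, never needs to know whose turn it is. It is natural to ask whether this feature can be retained where TFT fails. The question also makes the order of the roles important. Orders other than alternation, notably the Thue–Morse sequence, have been advocated on grounds of fairness [6]. We will see that equally balanced orders can differ sharply for a player who cannot observe the roles.

In this paper, we give necessary and sufficient conditions on balanced schedules and nondegenerate payoffs for such a player to have a fair strategy. We do so for unrestricted, finite-state, finite-memory and memory-one strategies. Under strict alternation, we also find an explicit memory-two modification of TFT which is fair on an open set of payoffs.

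Our setting is related to repeated games with incomplete information [7]. From that theory we borrow non-revealing strategies and Blackwell's approachability argument [8], which is also known in infinite dimensions [9]. The closest result is due to Sandomirskiy [10], for a fixed unknown stage game whose non-revealing games have value zero. He showed that the total value of information is bounded if finitely many optimal mixed actions suffice for the uninformed player, and unbounded if the optimal action is unique and takes infinitely many values along a segment of priors. Our payoff inequality has the same origin. Symmetric games with unobserved payoffs were studied in Refs. [11, 12]. These works do not classify schedules of roles or the memory that they require.

Section 2 defines the model, and Section 3 collects three lemmas. The existence conditions are proved in Section 4 and summarized in Section 5.

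## 2. Model

In round $t$, players 1 and 2 simultaneously choose actions $a_t,b_t\in\{C,D\}$. The roles are described by a state $\sigma=\pm1$. We use the payoffs of Ref. [4], shown in Table 1. Among the prisoner's dilemma inequalities, we need only $k:=\bar T-\bar S>0$.

**Table 1.** Payoffs in state $\sigma$.

| | $C$ | $D$ |
|---|---|---|
| $C$ | $\bar R+\sigma\delta_R,\ \bar R-\sigma\delta_R$ | $\bar S+\sigma\delta_S,\ \bar T-\sigma\delta_T$ |
| $D$ | $\bar T+\sigma\delta_T,\ \bar S-\sigma\delta_S$ | $\bar P+\sigma\delta_P,\ \bar P-\sigma\delta_P$ |

Put
$$e:=\delta_S+\delta_T,\qquad r:=2\delta_R-e,\qquad q:=2\delta_P-e .$$
The payoff of player 1 minus that of player 2 is
$$B(a,b,\sigma)=K(a,b)+\sigma H(a,b),\qquad 
K=\begin{pmatrix}0&-k\\ k&0\end{pmatrix},\quad 
H=\begin{pmatrix}e+r&e\\ e&e+q\end{pmatrix}.$$
These functions are extended linearly to mixed actions.

A *schedule* is a sequence $x=(x_t)_{t\ge1}$ of signs. The state in round $t$ is $x_{t+n}$, where the *offset* $n\ge0$ is known only to player 2. A *blind* strategy of player 1 is a behavior strategy depending only on past actions. It may be designed for $x$ and Table 1, but it observes neither states nor realized payoffs.

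**Definition 1.** A blind strategy is *fair along* a sign sequence $y$ if
$$\lim_{N\to\infty}\frac1N\sum_{t=1}^N\mathbb E[B(a_t,b_t,y_t)]=0$$
against every strategy of player 2. It is *fair for the schedule* $x$ if it is fair along $(x_{t+n})_{t\geq1}$ for every $n\geq0$.

A *finite-state* strategy is a blind strategy with finitely many private internal states. The initial internal state may be random. The current internal state determines a mixed action, and the next one is drawn from a distribution depending on the current one and the action profile. A *memory-$L$* strategy is a blind strategy whose mixed action, after round $L$, is a fixed function of the last $L$ action profiles. It is a special finite-state strategy.

**Definition 2.** A schedule $x$ is

- *balanced* if almost all long windows contain the two roles nearly equally often:
$$\lim_{L\to\infty}\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\Bigl|\frac1L\sum_{n=0}^{L-1}x_{t+n}\Bigr|=0;$$
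- *mirror-symmetric* if, for every finite sign word $W$, the numbers of occurrences of $W$ and $-W$ in $x_1\cdots x_N$ differ by $o(N)$;
- *almost antiperiodic with shift $m\geq1$* if $x_{t+m}=-x_t$ for all $t$ outside a set of density zero.

Balance implies $\sum_{t\le N}x_t=o(N)$. A periodic schedule is balanced exactly when its mean is zero. The periodic prisoner's dilemma game is the case $x_t=(-1)^t$.

If $r=q=0$, then $B=K+e\sigma$, and TFT is fair for every balanced schedule. We call the payoffs *nondegenerate* if $(r,q)\ne(0,0)$. **From now on, the schedule is balanced and the payoffs are nondegenerate.**

## 3. Preliminaries

For real $u,w$, let
$$v(u,w):=\min_p\max_b\,(uK+wH)(p,b),$$
where $p$ ranges over mixed actions. A minimizing $p$ is called *optimal*. The function $v$ is Lipschitz and positively homogeneous.

**Lemma 1.** (i) $v(u,-w)=-v(u,w)$.

(ii) Let $\nu$ be a finitely supported probability distribution on $\mathbb R$ with mean zero. If $\sum_w\nu(w)v(u,w)=0$ for all $u$, then $\nu(w)=\nu(-w)$ for all $w$.

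*Proof.* Part (i) follows from the minimax theorem and $uK-wH=-(uK+wH)^{\mathsf T}$.

For (ii), let $f(u):=v(u,1)-e$, the value of
$$\begin{pmatrix}r&-ku\\ ku&q\end{pmatrix}.$$
If $ku\ge|r|$, then $(C,C)$ is a saddle point and $f(u)=r$. If $-ku\ge|q|$, then $f(u)=q$. Furthermore, $f(0)=0$ for $rq\le0$, and $f(0)=rq/(r+q)$ for $rq>0$.

For $u\ge0$, put $F(u):=f(u)-r$ if $r\ne0$, and $F(u):=f(-u)-q$ if $r=0$. Then $F$ is continuous, $F(0)\ne0$, and $F$ vanishes for large $u$. Hence $u^*:=\sup\{u:F(u)\ne0\}$ is positive and finite. By (i), homogeneity and the zero mean of $\nu$,
$$\sum_{w>0}[\nu(w)-\nu(-w)]\,w\,F(u/w)=0\qquad(u\ge0).$$
Suppose that some bracket is nonzero, and let $w^*$ be the largest such $w$. Choose $u$ with $F(u/w^*)\ne0$ and $u/w^*$ sufficiently close to $u^*$. Then exactly one term of the sum is nonzero, a contradiction. ∎

The next lemma is the non-revealing argument of Ref. [7].

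**Lemma 2.** Let $y^1,\dots,y^n$ be sign sequences and $z_1,\dots,z_n$ real numbers. Put $u=\sum_i z_i$ and $w_t=\sum_i z_iy^i_t$. Player 2 has a strategy such that, against any blind strategy,
$$\sum_i z_i\,\mathbb E[B(a_t,b_t,y_t^i)]\ge v(u,w_t)\qquad(t\geq1).$$
Consequently, if one blind strategy is fair along every $y^i$, then
$$\limsup_{N\to\infty}\frac1N\sum_{t=1}^Nv(u,w_t)\le0 .$$

*Proof.* In round $t$, player 2 uses a maximin action of $uK+w_tH=\sum_i z_iB(\cdot,\cdot,y^i_t)$. Because player 1 is blind, the distribution of play does not depend on $i$. ∎

Taking $n=1$ and $z_1=\pm1$, and using Lemma 1(i), we obtain the following fact.

> (∗) Along a periodic sequence of mean zero, starting from any history, player 2 can keep the expected cumulative $B$ bounded below. Player 2 can also keep it bounded above.

In Ref. [4], payoffs are averaged over a random initial state. This gives the same notion of fairness as Definition 1. Indeed, by (∗), player 2 can prevent a bias in one initial state from being cancelled in the other.

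To study finite-state strategies, let $Y$ be the set of sign sequences each of whose prefixes occurs in $x$ with positive upper density. A word of positive upper density has a one-letter extension of positive upper density on each side. Therefore:

- (Y1) Every word of positive upper density is a prefix of a member of $Y$.
- (Y2) The left shift maps $Y$ onto $Y$.

The *uniform opponent* chooses $C$ and $D$ independently with probability $1/2$ in every round. A history $h$ of action profiles is *possible* if it has positive probability against this opponent. We write $|h|$ for its length and $p_h$ for the conditional distribution of the next action of player 1.

**Lemma 3.** Suppose that a finite-state strategy is fair for $x$. Then $Y$ is finite and consists of periodic sequences of mean zero. Moreover, the initial distribution of the internal state can be changed so that, for every $y\in Y$, a bounded function $\phi_y$ on possible histories satisfies
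$$\phi_y(h)=B(p_h,b,y_{|h|+1})+\sum_ap_h(a)\,\phi_y(h,a,b)\qquad(b=C,D).\tag{1}$$
For a memory-$L$ strategy and $|h|\ge L$, the value $\phi_y(h)$ depends only on the last $L$ profiles and on $|h|$ modulo a common period $\ell$ of $Y$.

Equation (1) is a telescoping identity of the kind underlying ZD strategies [1, 2, 13]. It shows that the restarted strategy is fair along every $y\in Y$.

*Proof.* **Step 1: restarting.** Let $Q$ be the transition matrix of the internal state against the uniform opponent. Any transition that can occur against some opponent can occur under $Q$. Hence a recurrent internal state stays in its recurrent class and passes through the cyclic subclasses in a fixed order, whatever player 2 does.

By the convergence theorem for finite Markov chains, there is $\theta\in(0,1)$ with the following property. Two distributions on recurrent states which give equal mass to each cyclic subclass are at distance $O(\theta^j)$ after $j$ steps of $Q$.

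Let $\ell$ be a common multiple of the periods of the recurrent classes. We replace the initial distribution $\mu_0$ by $\mu:=\lim_j\mu_0Q^{j\ell}$. For a possible history $h$ of length $t$, define
$$I_h(y):=\sum_{s>t}\Bigl(\mathbb E[B(a_s,b_s,y_s)\mid h,b_{t+1}=C]-\mathbb E[B(a_s,b_s,y_s)\mid h,b_{t+1}=D]\Bigr),$$
where player 2 plays uniformly after round $t+1$. The $s$-th term is $O(\theta^{s-t})$.

**Step 2: $I_h(y)=0$ for $y\in Y$.** Suppose otherwise, and let $\pi>0$ be the probability of $h$. A *test* by player 2 lasts $t+1$ rounds. Player 2 plays uniformly, except that $C$ is chosen in the last round if the first $t$ rounds of the test produced $h$.

Fix a large $M>t+1$. There is a set of positions $i$ of positive upper density such that $x_{i+1}\cdots x_{i+M}=y_1\cdots y_M$. Passing to a subset of positive upper density, we may assume that these positions are at least $M$ apart and have a common residue $n$ modulo $\ell$. At offset $n$, let player 2 start a test after each round $i-n$ and play uniformly otherwise.

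We compare this opponent with the uniform one by adding the tests one at a time, in chronological order. Each test starts after a multiple of $\ell$ rounds. By Step 1, the internal state then has distribution within $O(\theta^{M-t})$ of $\mu$. Adding the test therefore changes the expected sum of $B$ by
$$\tfrac{\pi}{2}I_h(y)+O(\theta^{M-t}),$$
with a constant independent of $M$. The effects of each test decay geometrically, so truncation at round $N$ produces a total error $O(1)$. For large $M$, all these changes have the same sign and are bounded away from zero. Thus the absolute difference between the two average payoff differences has upper limit at least some $c>0$.

The same $c$ works if the tests before round $j\ell$ are omitted. In that case, returning from $\mu$ to $\mu_0$ changes the averages asymptotically by $O(\|\mu_0Q^{j\ell}-\mu\|)$. For large $j$, this contradicts fairness.

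**Step 3: periodicity.** Write $I_h(y)=\kappa+\sum_{s>t}f_sy_s$, where $\kappa$ and $f_s$ depend on $h$ but not on $y$. The first coefficient is
$$f_{t+1}=r\,p_h(C)-q\,p_h(D).$$
Suppose that it vanishes for all $h$. By nondegeneracy, $p_h$ is then a constant $p$, so player 2 cannot influence later rounds. This gives $I_h(y)=K(p,C)-K(p,D)=k$, contrary to Step 2. We may therefore fix $h$ with $f_{t+1}\ne0$.

For $j\geq0$, the coefficient $f_{t+2+j}$ is a fixed linear function of $Q^j$. Hence $\sum_sf_s\zeta^s=U(\zeta)/V(\zeta)$ for nonzero polynomials $U,V$. Step 2, applied to the shifts of $y\in Y$, gives
$$\kappa+\sum_sf_sy_{s+j}=0\qquad(j\ge0).$$
Combine consecutive equations with the coefficients of $(1-\zeta)V(\zeta)$. The constant $\kappa$ cancels, and we obtain $\sum_sc_sy_{s+j}=0$, where the $c_s$ are the coefficients of the nonzero polynomial $(1-\zeta)U(\zeta)$.

This recurrence determines every $y\in Y$ from a bounded number of initial terms. Thus $Y$ is finite. By (Y2), the shift permutes $Y$, so its members are periodic.

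Choose $L_0$ such that prefixes of length $L_0$ distinguish the members of $Y$. By (Y1), all prefixes of a given $y\in Y$ of length at least $L_0$ have the same positive upper density in $x$. A nonzero mean of $y$ would therefore contradict balance.

**Step 4: the identity.** Enlarge $\ell$ to a multiple which is a common period of $Y$; this does not change $\mu$. Fix $y\in Y$. Against the uniform opponent, the recurrent internal state and the time modulo $\ell$ form a finite Markov chain with reward $B$. Its long-run mean reward $\gamma$ and its bias $\psi$ satisfy [14]
$$\gamma=\mathbb E[\gamma(\text{next})],\qquad \psi+\gamma=\mathbb E[B+\psi(\text{next})].$$
By Step 1, $\gamma$ depends only on the cyclic subclass and the time. It is therefore constant along every play, against any opponent.

Put $\phi_y(h):=\mathbb E[\psi\mid h]$ and $\gamma_h:=\mathbb E[\gamma\mid h]$. The average over $b$ of the right-hand side of Eq. (1) is $\phi_y(h)+\gamma_h$. Iterating the equation for $\psi$ and using Step 1 shows that its values for $b=C$ and $b=D$ differ by $I_h(y)=0$. Hence both values equal $\phi_y(h)+\gamma_h$.

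It follows that the expected sum of $B$ over the $N$ rounds after $h$ is $N\gamma_h+O(1)$ against every opponent. By (∗), $\gamma_h=0$, which proves Eq. (1). Finally, the internal state of a memory-$L$ strategy consists of the last $L$ profiles. This gives the last assertion. ∎

## 4. Results

### 4.1. A necessary and sufficient condition for the existence of fair blind strategies

We begin with no restriction on memory.

**Theorem 1.** For a balanced schedule and nondegenerate payoffs, a fair blind strategy exists if and only if the schedule is mirror-symmetric.

*Proof.* **Necessity.** Fix $u\in\mathbb R$ and $z_0,\dots,z_{L-1}$, and put $w_t:=\sum_nz_nx_{t+n}$. We apply Lemma 2 to shifts of $x$, with the weights $z_n$ and an additional weight $(u-\sum_nz_n)/M$ on each of the offsets $0,\dots,M-1$. The total weight is $u$. By balance and the Lipschitz property of $v$, letting $M\to\infty$ gives
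$$\limsup_{N\to\infty}\frac1N\sum_{t\le N}v(u,w_t)\le0 .$$
Replacing $z$ by $-z$ and using Lemma 1(i), we see that this average tends to zero.

Take $z_n=2^n$. Then $w_t$ determines the word $x_t\cdots x_{t+L-1}$, and opposite words give opposite values. Every subsequential limit of the empirical distribution of $w_t$ has mean zero, and is symmetric by Lemma 1(ii). Hence $x$ is mirror-symmetric.

**Sufficiency.** We use Blackwell's argument on blocks of rounds. Consider the vectors
$$g_t(a,b):=\bigl(2^{-n}B(a,b,x_{t+n})\bigr)_{n\ge0}$$
in the Hilbert space of square-summable sequences. Their norms are uniformly bounded. For $\|z\|\le1$, we have $\langle z,g_t\rangle=u(z)K+w_t(z)H$, where
$$u(z)=\sum_n2^{-n}z_n,\qquad w_t(z)=\sum_n2^{-n}z_nx_{t+n}.$$
Keeping only the first $L$ terms of $w_t(z)$ changes $v(u(z),w_t(z))$ by $O(2^{-L})$. The truncated value is a uniformly bounded odd function of the word $x_t\cdots x_{t+L-1}$. Mirror symmetry therefore implies
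$$\eta(N):=\sup_{N'\ge N}\ \sup_{\|z\|\le1}\frac1{N'}\Bigl|\sum_{t\le N'}v(u(z),w_t(z))\Bigr|\longrightarrow0 .$$

Define $N_1=1$ and $N_{i+1}=N_i+\Delta_i$, where $\Delta_i:=1+\lfloor N_i\sqrt{\eta(N_i)}\rfloor=o(N_i)$. Uniformly in $\|z\|\le1$,
$$\sum_{N_i<t\le N_{i+1}}v(u(z),w_t(z))\le\eta(N_i)(N_i+N_{i+1})=o(\Delta_i).$$

Player 1 acts arbitrarily in round 1. Let $p_t$ be the mixed action used in round $t$, and put $G_i:=\sum_{t\le N_i}g_t(p_t,b_t)$. In each round $N_i<t\le N_{i+1}$, player 1 uses an optimal action of the matrix $\langle G_i,g_t\rangle$. This strategy is blind. Since $\|G_i\|=O(N_i)$, uniformly over plays we have
$$\|G_{i+1}\|^2\le\|G_i\|^2+2\|G_i\|\,o(\Delta_i)+O(\Delta_i^2)\leq\|G_i\|^2+o(N_i\Delta_i).$$
Summation gives $\|G_i\|=o(N_i)$, and rounds inside a block contribute only $O(\Delta_i)=o(N_i)$. Since $\mathbb E[g_t(a_t,b_t)]=\mathbb E[g_t(p_t,b_t)]$, the $n$-th coordinate gives fairness at offset $n$. ∎

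If the offset is known, the same construction needs only one coordinate, and balance alone gives $\eta\to0$. Mirror symmetry is thus exactly the extra condition imposed by not knowing whose turn it is.

A periodic schedule is mirror-symmetric if and only if some shift of it equals $-x$, as one sees by taking $W$ to be a full period. Repeating $(+,-)$, $(+,-,-,+)$ or $(+,+,+,-,-,-)$ therefore permits fairness. Repeating $(+,+,-,+,-,-)$ does not, because $(+,+,-,+)$ occurs and its opposite does not.

### 4.2. Two explicit fair strategies

Next, we construct simple strategies for almost antiperiodic schedules.

**Proposition 1.** Let $x$ be almost antiperiodic with shift $m$, and let $rq<0$. Put
$$\rho_C:=\min\Bigl\{1,\frac{2|r|}{|r|+|q|}\Bigr\},\qquad \rho_D:=\min\Bigl\{1,\frac{2|q|}{|r|+|q|}\Bigr\}.$$
Then the memory-$2m$ strategy
$$a_{t+m}=\begin{cases}b_t&\text{with probability }\rho_{a_t},\\ a_{t-m}&\text{otherwise,}\end{cases}\tag{2}$$
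with arbitrary actions in the first $2m$ rounds, is fair for $x$.

*Proof.* The assumptions on $x$ are invariant under shifts, so it suffices to treat offset zero. Let $\alpha_t$ and $\beta_t$ be the probabilities that players 1 and 2 cooperate in round $t$. Let $P_t^C$ and $P_t^D$ be the probabilities of $(C,C)$ and $(D,D)$ in that round. Put
$$c_t:=\Pr(a_t=a_{t+m}=C),\qquad d_t:=\Pr(a_t=a_{t+m}=D).$$
For $t>m$, rule (2) gives
$$\rho_CP^C_t=c_t-(1-\rho_C)c_{t-m},\qquad \rho_DP_t^D=d_t-(1-\rho_D)d_{t-m}.\tag{3}$$
We also have
$$P_t^C-P_t^D=\alpha_t+\beta_t-1,\qquad c_t-d_t=\alpha_t+\alpha_{t+m}-1.\tag{4}$$

All sums below run over $t\le N$. By Eq. (3), $\sum P_t^C=\sum c_t+O(1)$ and $\sum P_t^D=\sum d_t+O(1)$. Equation (4) then yields
$$\sum\mathbb E[K(a_t,b_t)]=k\sum(\beta_t-\alpha_t)=O(1).$$

Now multiply Eq. (3) and the second identity of Eq. (4) by $x_t$. Almost antiperiodicity and $\sum x_t=o(N)$ give, up to errors $o(N)$,
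$$\sum x_tP_t^C=\frac{2-\rho_C}{\rho_C}\sum x_tc_t,\qquad 
\sum x_tP_t^D=\frac{2-\rho_D}{\rho_D}\sum x_td_t,\qquad 
\sum x_tc_t=\sum x_td_t .$$
Since $\mathbb E[H(a_t,b_t)]=e+rP_t^C+qP_t^D$, we obtain
$$\sum x_t\mathbb E[H(a_t,b_t)]=\Bigl(r\frac{2-\rho_C}{\rho_C}+q\frac{2-\rho_D}{\rho_D}\Bigr)\sum x_tc_t+o(N).$$
If $|r|\ge|q|$, the bracket is $r+q|r|/|q|=0$. The other case is symmetric. ∎

For strict alternation, rule (2) is TFT with hesitation: the player sometimes repeats its own action from two rounds earlier. For example, let $k=5$ and $(\delta_R,\delta_S,\delta_T,\delta_P)=(4,0,0,-1)$. By Theorem 2 of Ref. [4], no fair memory-one ZD strategy exists here, even if the states are observed. Nevertheless, rule (2) is fair with $\rho_C=1$ and $\rho_D=2/5$.

**Proposition 2.** If $x$ is almost antiperiodic and $rq=0$, then a deterministic finite-state strategy is fair for $x$.

*Proof.* Let $m$ be the shift, and suppose that $q=0$. On each residue class of rounds modulo $m$, player 1 runs a separate copy of the following machine.

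The machine records the number $X$ of profiles $(D,C)$ minus the number of profiles $(C,D)$. Each of its steps is *open* or *closed*, and the first is open.

- In an open step, it plays $C$ if $X\ge1$ and $D$ if $X=0$. The next step is open if the outcome is $(C,C)$, and closed otherwise.
- In a closed step, it plays $D$, and the next step is open.

By induction, $X\in\{0,1,2\}$ before open steps and $X\in\{0,1\}$ before closed steps. Thus the machine has five states, and the cumulative $K$ is bounded.

Successive outcomes $(C,C)$ of one copy are an odd number of steps apart. They occur in opposite roles unless antiperiodicity fails at a step between them. Pairing these outcomes shows that the cumulative value of $\sigma(H-e)$ is $o(N)$ on every play and at every offset. The term $e\sigma$ also contributes $o(N)$. For $r=0$, exchange the names $C$ and $D$. ∎

### 4.3. A necessary and sufficient condition for the existence of fair finite-state strategies

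These two constructions cover every case in which finitely many states suffice.

**Theorem 2.** For a balanced schedule and nondegenerate payoffs, a fair finite-state blind strategy exists if and only if the schedule is almost antiperiodic and
$$(2\delta_R-\delta_S-\delta_T)(2\delta_P-\delta_S-\delta_T)\le0 .\tag{5}$$

The necessity proof has two parts. We first show that all sequences in $Y$ are reversed by one common shift. We then examine histories that minimize the functions in Eq. (1).

*Proof.* Condition (5) is $rq\le0$, so sufficiency follows from Propositions 1 and 2. For necessity, we work with the restarted strategy of Lemma 3 and a common period $\ell$ of $Y$.

**The schedule.** By Lemma 2, all real weights $(z_y)_{y\in Y}$ satisfy
$$\sum_{t=1}^\ell v\Bigl(\sum_yz_y,\ \sum_yz_yy_t\Bigr)\le0 .$$
The shift permutes $Y$, and its members have mean zero. Hence $\sum_{y\in Y}y_t=0$ for every $t$. Adding a constant to all weights therefore changes the first argument of $v$ freely and leaves the second unchanged. As in Theorem 1, it follows that $\sum_{t=1}^\ell v(u,\sum_yz_yy_t)=0$ for all $u$ and $z$.

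Take the weights to be distinct powers of two. Lemma 1(ii) then gives $m\ge1$ such that $y_{1+m}=-y_1$ for all $y\in Y$. By (Y1), $x$ is almost antiperiodic with shift $m$. By (Y2), the $m$-th shift of each $y\in Y$ is $-y$, so $-y\in Y$.

**The payoffs.** Fix $y\in Y$, and put
$$\Phi:=\tfrac12\bigl(\phi_y+\phi_{-y},\ \phi_y-\phi_{-y}\bigr),\qquad J_t:=(K,\ y_tH).$$
For $|h|=t$, Eq. (1) becomes
$$\Phi(h)=J_{t+1}(p_h,b)+\sum_ap_h(a)\Phi(h,a,b)\qquad(b=C,D).\tag{6}$$
Let $E_t\subset\mathbb R^2$ be the closed convex hull of the values $\Phi(h)$ with $|h|\equiv t\pmod\ell$. For $z=(u,w)$, let $\lambda_t(z):=\min_{\xi\in E_t}z\cdot\xi$. Equation (6) gives $\lambda_t(z)\ge v(u,wy_{t+1})+\lambda_{t+1}(z)$. The values of $v$ sum to zero over a period, so
$$\lambda_t(z)=v(u,wy_{t+1})+\lambda_{t+1}(z).\tag{7}$$

Suppose that $rq>0$, and take $z=(u,1)$ with $|ku|<\min\{|r|,|q|\}$. In the game $uK+y_1H$, the two column payoffs are strictly monotone functions of $p(C)$ in opposite directions, and they cross in $(0,1)$. The optimal action thus makes both equal to the value.

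Choose histories $h_i$ of length divisible by $\ell$ with $z\cdot\Phi(h_i)\to\lambda_0(z)$. Passing to a subsequence, let $\Phi(h_i)\to\xi$ and $p_{h_i}\to p$. By Eq. (6), both points
$$\xi-J_1(p,C),\qquad \xi-J_1(p,D)$$
belong to $E_1$. By Eq. (7), $p$ is optimal, so both points minimize the scalar product with $z$ on $E_1$. Their first coordinates differ by $k$.

Consequently, the concave function $u\mapsto\lambda_1(u,1)$ is nondifferentiable at every point of an interval. This is impossible, and therefore $rq\le0$. ∎

Condition (5) says that $\delta_S+\delta_T$ lies between $2\delta_R$ and $2\delta_P$. The fair partial ZD strategies of Ref. [4] require $\delta_R=\delta_P=0$, which gives $rq=e^2$. Whenever $e\ne0$, no finite amount of internal memory can replace their observation of the previous state.

The Thue–Morse schedule separates Theorems 1 and 2. It is the aperiodic limit of the words $W_0=(+)$ and $W_{j+1}=W_j(-W_j)$.

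**Corollary 1.** For the Thue–Morse schedule and nondegenerate payoffs, fair blind strategies exist, but none is finite-state.

*Proof.* For every $j$, the schedule is a concatenation of blocks $W_j(-W_j)$ and $(-W_j)W_j$. The case $j=0$ gives balance. The counts of two opposite words of length $L$ up to time $N$ differ by $O(LN/2^j+2^j)$, which gives mirror symmetry.

For any $m$, aperiodicity gives some $t$ with $x_{t+m}=x_t$. These two positions lie in some $W_j$, and the equality recurs in every block $\pm W_j$. It therefore has positive density, so the schedule is not almost antiperiodic. ∎

### 4.4. On the existence of fair finite-memory strategies

The machine in Proposition 2 remembers a parity through arbitrarily long runs of identical outcomes. We now show that a window of recent outcomes cannot replace it.

**Theorem 3.** For a balanced schedule and nondegenerate payoffs, a fair blind memory-$L$ strategy exists for some $L$ if and only if the schedule is almost antiperiodic and inequality (5) is strict.

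*Proof.* By Proposition 1 and Theorem 2, it remains to exclude $rq=0$.

For a fair memory-$L$ strategy, define $E_t$ using only histories of length at least $L$. Equation (7) still holds, and $\Phi$ now takes finitely many values. Call $h$ *$z$-minimal* if $z\cdot\Phi(h)=\lambda_{|h|}(z)$. Such histories exist, and Eqs. (6) and (7) imply the following.

> (∗∗) At a $z$-minimal history of length $t$, the action $p_h$ is optimal in $uK+wy_{t+1}H$. If player 2 chooses a best reply in this matrix, every resulting history is again $z$-minimal.

Suppose that $q=0$, so that $r\ne0$. For $u<0$ and any $w$, the unique optimal action is $D$, and $D$ is a best reply to it. By (∗∗), mutual defection continues forever from a $z$-minimal history if player 2 keeps defecting. Hence, for every residue of $t$, the common value of $\Phi$ at histories ending in $L$ mutual defections is a minimizer for all these $z$.

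Let $u\uparrow0$, first with $w=1$ and then with $w=-1$. The same point both minimizes and maximizes the second coordinate on $E_t$, so this coordinate is constant on $E_t$. Equation (6) now gives $H(p_h,C)=H(p_h,D)$, that is, $r\,p_h(C)=0$.

Thus player 1 always defects after round $L$. Against constant cooperation, the first coordinate of $\Phi$ then decreases by $k$ in every round, contrary to boundedness. For $r=0$, exchange $C$ and $D$ and use $u>0$. ∎

The parameters $(\delta_R,\delta_S,\delta_T,\delta_P)=(2,1,1,1)$, used in Ref. [4] to illustrate the failure of TFT, have $(r,q)=(2,0)$. Under strict alternation, they admit a fair blind strategy with five states, but no fair blind memory-$L$ strategy for any $L$.

### 4.5. Relation between fair blind strategies and Tit-for-Tat

Finally, we return to memory one.

**Theorem 4.** For a balanced schedule and nondegenerate payoffs, a fair blind memory-one strategy exists if and only if the schedule is almost antiperiodic with shift 1 and
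$$\delta_R+\delta_P=\delta_S+\delta_T.\tag{8}$$
Every such strategy coincides with TFT from round 2 on.

*Proof.* Equation (8) is $r+q=0$. Under the stated conditions, rule (2) with $m=1$ is TFT, which proves sufficiency.

Conversely, consider a fair memory-one strategy. Theorem 3 gives $rq<0$. Applying (∗∗) with $z=(1,0)$ shows that player 1 answers $(C,C)$ with $C$. Applying it with $z=(-1,0)$ shows that player 1 answers $(D,D)$ with $D$.

Now take any $y\in Y$ and $z=(0,\operatorname{sgn}r)$. Up to an additive constant, the matrix in round $t$ is $y_t\operatorname{diag}(|r|,-|q|)$. For $y_t=1$, its unique optimal action is $D$, with best reply $C$. For $y_t=-1$, its unique optimal action is $C$, with best reply $D$.

By (∗∗), there is a deterministic continuation in which the profile is $(D,C)$ when $y_t=1$ and $(C,D)$ when $y_t=-1$. Since the strategy has memory one, $y_{t+1}$ is a function of $y_t$. The sequence $y$ is periodic and contains both signs, so it alternates. Therefore $(D,C)$ is answered with $C$ and $(C,D)$ with $D$, and the strategy is TFT. By (Y1), $x$ is almost antiperiodic with shift 1.

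Against TFT, player 2 can repeat the cycle $(C,C),(C,D),(D,D),(D,C)$, as in Ref. [4]. Along an alternating sequence, each cycle contributes the same amount $\pm(r+q)$. Hence $r+q=0$. ∎

For TFT under strict alternation, condition (8) is due to Ref. [4]. Theorem 4 adds that no other blind memory-one strategy can succeed, and that the schedule must alternate in almost all rounds.

## 5. Concluding remarks

We obtained two kinds of restrictions on a player who does not know whose turn it is. The first concerns the schedule. Equal shares of the two roles are not enough, because every finite pattern must be matched by its opposite. With finitely many states, one fixed shift must provide this matching. The second concerns the payoffs, which matter only when memory is limited. Table 2 collects the conditions.

**Table 2.** Existence of fair blind strategies for balanced schedules and $(r,q)\ne(0,0)$.

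| Strategies | Condition on the schedule | Condition on the payoffs |
|---|---|---|
| Unrestricted | Mirror-symmetric | None |
| Finite-state | Almost antiperiodic | $rq\le0$ |
| Memory-$L$ for some $L$ | Almost antiperiodic | $rq<0$ |
| Memory-one | Almost antiperiodic with shift 1 | $r+q=0$ |

For the periodic prisoner's dilemma game with nondegenerate payoffs, this determines the least memory length of a fair blind strategy. It is one if $r+q=0$ and two in the rest of the region $rq<0$. No finite length suffices if $rq\ge0$.

Several questions remain. For shifts $m\ge2$, we showed that memory $2m$ suffices when $rq<0$, but we did not determine the least length. We also did not treat unbalanced schedules or discounting. The sufficiency proof of Theorem 1 uses only that $K$ is skew-symmetric and $H$ is symmetric, so it applies to every two-role game with a common finite action set. The corresponding classification of finite-state strategies with more than two actions is left open.
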